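# SPURIOUS RELAXED LIMITS OF PIECEWISE POLYNOMIAL CONTROLS IN NONCONVEX PARABOLIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonconvex semilinear parabolic control problem with a scalar bounded control and no state constraints. It is discretized by finite elements and the Crank-Nicolson midpoint scheme, with discontinuous controls of degree $\ell\ge1$ in space and no bound on their spatial gradient. We show that relaxed limits of discrete extremal controls are mixtures of the distributions of certain stationary polynomials, which are B-splines when $\ell=1$. Such limits need not satisfy the weak relaxed minimum principle, and the failure is not exceptional. Suppose that the domain is convex and of dimension $d\le3$, the diffusion coefficients are Lipschitz, the data are analytic in the control, and the optimal state and adjoint are unique. Then, whenever the problem has no classical solution, every regular quasi-uniform mesh sequence carries nearly optimal discrete extremals whose limits violate the principle. For $d=\ell=1$ they can be taken to be discrete local minimizers, without analyticity. In contrast, for $\ell=1$, the same domains and coefficients, and data that are piecewise Lipschitz in time, the progressively refining gradient projection method has only weakly extremal limits, provided that each refinement cuts the edges into more parts than the Hamiltonian has interior local maxima. Exact examples are given.

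**Key Words.** Optimal control, parabolic systems, piecewise polynomial controls, relaxed controls, spurious extremals, B-splines, gradient projection method.

## 1. Introduction

We consider the approximation of nonconvex parabolic control problems by controls that are not constant on the elements of the mesh. For blockwise constant relaxed controls, limits of discrete extremals are known to be extremal (see [4], [9], and [5] for related algorithms). To gain accuracy, Chryssoverghi [3] introduced classical controls that are bilinear on pairs of blocks. Their time derivative is bounded, while a bound $|\nabla_xw|\le c_x$ is declared optional. Theorem 4.2(ii) of [3] states that relaxed limits of discrete extremals are weakly extremal, and Theorem 5.1(i) states the same for a progressively refining gradient method. Both proofs use a nonlinear function of the discrete control as a comparison control, and such a function is in general not a discrete control. This matters when the control oscillates inside the elements, which is exactly what the optional bound excludes. We therefore ask which relaxed controls are obtained when this bound is omitted.

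The answer is governed by a finite-dimensional problem on one simplex, which we study for scalar controls of any degree $\ell\ge1$. The limits are mixtures of the distributions of its stationary points (Theorem 4.1). For a Hamiltonian with finitely many critical points, all these distributions obey the weak minimum principle if and only if the Hamiltonian is quasiconvex (Theorem 3.1). Our main result (Theorem 4.2 and Corollary 4.1) transfers this obstruction to the coupled discrete problem. Under elliptic regularity in dimension $d\le3$, analyticity in the control, and uniqueness of the optimal state and adjoint, the conclusion of [3, Theorem 4.2(ii)] fails for *every* problem without a classical solution. That theorem is thus false without the optional bound, and Section 6 gives a counterexample that can be checked by hand. The results of [3] on global minimizers and on strong limits are not in question. We then show that the refining method escapes the obstruction, under regularity assumptions and a bound on the number of local maxima of the Hamiltonian (Theorem 5.1). The reason is that a spurious profile cannot remain stationary on all the subelements. We do not know whether the bound on the number of maxima can be removed.

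The closest negative result that we know is due to D. and G. Wachsmuth [13], who showed that higher order control discretizations can lose feasibility in the limit. Here all controls are feasible, and it is stationarity that is lost. Piecewise linear controls for costs that are convex in the control are analyzed in [2], and spurious steady states of discretized gradient systems are discussed in [8]. We borrow the idea of Young measures on local patterns from [1], and our existence argument is a discrete form of Ważewski's retract principle [15].

## 2. The continuous optimal control problem

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron, $I=(0,T)$, $Q=\Omega\times I$, $V=H_0^1(\Omega)$ and $U=[c_1,c_2]$, with $c_1<c_2$. We write $q=(x,t)$. We denote by $(\cdot,\cdot)$, $\|\cdot\|$ the inner product and norm of $L^2(\Omega)$, with a subscript $1$ for $V$ and $Q$ for $L^2(Q)$. The letter $c$ denotes constants independent of the mesh and of the control. The problem is to minimize
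$$G(w)=\int_Qg(q,y,w)\,dq$$
over the set $W$ of measurable $w:Q\to U$, where
$$y_t+Ay=f(q,y,w)\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times I,\qquad y(0)=y^0\in V.$$
The operator $A=-\sum\partial_i(a_{ij}(x)\partial_j)$ is symmetric and uniformly elliptic, with bounded coefficients and bilinear form $a$. The functions $f,g,f_y,f_u,g_y,g_u$ are continuous on $\bar Q\times\mathbb R\times U$, except possibly for jumps at finitely many times, and
$$|f|+|f_u|+|g_y|+|g_u|\le c(1+|y|),\qquad |f_y|\le c,\qquad |g|\le c(1+y^2).$$
Where indicated, we also assume

**(R)** $d\le3$, $\Omega$ is convex, and the $a_{ij}$ are Lipschitz.

Let $R$ be the compact metrizable set of relaxed controls (Young measures on $U$), with its weak star topology, and write $\psi(q,r)=\int_U\psi(q,u)\,r(q)(du)$. Each $r\in R$ has a state $y=y_r$, a cost $G(r)$, and an adjoint $z=z_r$ defined by
$$-z_t+Az=zf_y(q,y,r)+g_y(q,y,r),\qquad z=0\ \text{ on }\partial\Omega\times I,\qquad z(T)=0.$$
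With $\theta=(x,t,y,z)$, the Hamiltonian is $H(\theta,u)=zf+g$. For a given $r$ we set
$$\theta_r(q)=(q,y_r(q),z_r(q)),\qquad H_q=H(\theta_r(q),\cdot).$$
The map $q\mapsto H_q$ belongs to $L^1(Q,C^1(U))$. We use the following facts from [3, Section 2] (see also [4], [14]). The set $W$ is dense in $R$. The functional $G$ is continuous on $R$ and attains its minimum $G^*$. If $r$ is optimal, then $r(q)$ is carried by $\arg\min_UH_q$ for a.e. $q$.

Following [3, Theorem 2.2 and its proof], we call $r$ *weakly extremal* if
$$\int_Q\int_UH_q'(u)[\phi(q,u)-u]\,r(q)(du)\,dq\ge0$$
for all Carathéodory functions $\phi:Q\times U\to U$. For $\varphi\in C^1(U)$ and $r\in R$, define
$$\rho_\varphi(u)=\max_{v\in U}\varphi'(u)(u-v)\ge0,\qquad \mathcal D(r)=\int_Q\int_U\rho_{H_q}(u)\,r(q)(du)\,dq.$$
Then $r$ is weakly extremal if and only if $\mathcal D(r)=0$. Indeed, the integrand above is at least $-\rho_{H_q}(u)$. If $\phi(q,u)$ is the projection of $u-H_q'(u)$ onto $U$, it is nonpositive, and it is negative wherever $\rho_{H_q}(u)>0$.

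**Lemma 2.1.** *Suppose that the classical problem has no solution, and let $r$ be optimal. Then the set of $q$ for which $\arg\min H_q$ is disconnected is not null.*

*Proof.* Otherwise $r(q)$ is carried by the interval $\arg\min H_q$ for a.e. $q$. By the intermediate value theorem and Filippov's selection theorem [14], there is $w\in W$ with $w(q)\in\arg\min H_q$ and $f(q,y_r,w)=f(q,y_r,r)$ a.e. Since $H_q(w)=H_q(r)$, we also have $g(q,y_r,w)=g(q,y_r,r)$. Hence $y_w=y_r$ and $G(w)=G^*$, a contradiction. □

## 3. The discrete optimal control problems

We take regular quasi-uniform triangulations $\{E_i^n\}$ of $\Omega$ into simplices, with size $h^n\to0$, and times $t_j=j\Delta t^n$, $0\le j\le N(n)$, with $N(n)$ even and $\Delta t^n=T/N(n)\to0$. No relation between $h^n$ and $\Delta t^n$ is needed. Let $V^n\subset V$ be the space of continuous piecewise linear functions. The index $n$ is always large, and is often dropped.

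Let $E$ be a reference simplex, with Lebesgue measure normalized to total mass one. Fix $\ell\ge1$, and let $\mathbb P$ be the space of polynomials of degree at most $\ell$ on $E$, with the $L^2(E)$ inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We call the members of the compact convex set
$$\mathcal C=\{p\in\mathbb P:\ p(E)\subset U\}$$
*profiles*, and identify points of $U$ with constant profiles. Each element is identified with $E$ by an affine map.

Fix $c_t\ge0$. The set $W_a^n$ of discrete controls consists of the functions that have, on each *double block* $B=E_i^n\times(t_{2k-2},t_{2k})$, the form
$$w=p_B+\frac{t-t_{2k-1}}{\Delta t}\,s_B,\qquad p_B\pm s_B\in\mathcal C,\qquad \|s_B\|_\infty\le c_t\Delta t .\tag{3.1}$$
For $\ell=1$ this is the set of acceptable controls of [3], without the optional bound. Let $\bar t_j$ be the midpoint of the $j$-th time step and $\bar w_j=w(\cdot,\bar t_j)$. The discrete state and adjoint $y_j,z_j\in V^n$ satisfy, for all $v\in V^n$,
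$$(y_j-y_{j-1},v)/\Delta t+a(\bar y_j,v)=(f(\cdot,\bar t_j,\bar y_j,\bar w_j),v),\qquad (y_0-y^0,v)_1=0,$$
$$-(z_j-z_{j-1},v)/\Delta t+a(\bar z_j,v)=(H_y(\cdot,\bar t_j,\bar y_j,\bar z_j,\bar w_j),v),\qquad z_N=0,$$
where $\bar y_j=(y_{j-1}+y_j)/2$ and $\bar z_j=(z_{j-1}+z_j)/2$. Barred quantities are regarded as step functions of $t$, and we put $\theta^n_w=(x,\bar t,\bar y,\bar z)$. The discrete cost $G^n(w)=\int_Qg(x,\bar t,\bar y,\bar w)\,dq$ is of class $C^1$ on $W_a^n$, and, as in [3, Lemma 3.2],
$$DG^n(w,v-w)=\int_QH_u(\theta_w^n,\bar w)(\bar v-\bar w)\,dq.$$
We set $\Gamma^n(w)=\max_{v\in W_a^n}DG^n(w,w-v)\ge0$, and call $w$ *extremal* if $\Gamma^n(w)=0$. Local minimizers of $G^n$ on $W_a^n$ are extremal. We denote by $\hat w$ the control obtained from $w$ by setting all $s_B=0$. The differences between $w$, $\bar w$ and $\hat w$ are uniformly $O(\Delta t)$.

Freezing the Hamiltonian on one block leads to the following problem. For $\varphi\in C^1(U)$ and $p\in\mathcal C$, let
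$$\Phi(p)=\int_E\varphi(p),\qquad \sigma_\varphi(p)=\max_{p'\in\mathcal C}\int_E\varphi'(p)(p-p').$$
The profile $p$ is *stationary* for $\varphi$ if $\sigma_\varphi(p)=0$. It is *spurious* if, in addition, $\varphi$ is not constant on $p(E)$. We denote by $M_p$ the distribution of $p$, that is, the image of the measure of $E$ under $p$. Recall that $\varphi$ is *quasiconvex* if its sublevel sets are intervals.

**Lemma 3.1.** *(i) If $\varphi$ is not constant on $p(E)$, then $\int_E\rho_\varphi(p)>0$. If $p$ is stationary and not spurious, then $\int_E\rho_\varphi(p)=0$.*

*(ii) If $p$ is stationary and $\varphi$ is quasiconvex on $p(E)$, then $p$ is not spurious.*

*Proof.* (i) In the first case, $\varphi'\ne0$, and hence $\rho_\varphi>0$, on an open subinterval of $p(E)$. Its preimage has positive measure. In the second case, either $p$ is constant, and we compare it with the other constants, or $\varphi'=0$ on $p(E)$.

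(ii) Let $m$ minimize $\varphi$ on $p(E)$. Then $\varphi'(p)(p-m)\ge0$ on $E$, while its integral is nonpositive by stationarity. Hence $\varphi'=0$ on $p(E)\setminus\{m\}$. □

**Remark.** For $\ell=1$ and a nonconstant $p$ with vertex values $u_0,\dots,u_d$, the density of $M_p$ is the B-spline with these knots, and $\Phi(p)=d!\,[u_0,\dots,u_d]F$, where $F^{(d)}=\varphi$ (see [6]). If the knots are distinct and $P$ is the polynomial of degree at most $d$ interpolating $F$ at them, then
$$\frac{\partial\Phi}{\partial u_j}=\frac{d!\,(F-P)'(u_j)}{\prod_{i\ne j}(u_j-u_i)}.$$
Distinct interior knots are therefore stationary exactly when $P$ is tangent to $F$ at all of them.

Spurious profiles may all be saddle points (Example (c)), so in general they cannot be found by minimization. The next lemma produces them in a way that withstands perturbations. It rests on the fact that removing a point disconnects $U$ but not $\mathcal C$.

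**Lemma 3.2.** *Let $\varphi$ have finitely many critical points and not be quasiconvex. There exist a compactly supported $\Psi\in C^1(\mathbb P)$, a compact set $\mathcal N\subset\mathcal C$, a path $\pi:[0,1]\to\mathcal C$, and numbers $\eta,\rho_0>0$, $\alpha_0\in(0,1]$ with the properties below. Put*
$$X(p)=\operatorname{proj}_{\mathcal C}\big(p-\nabla(\Phi+\Psi)(p)\big)-p,$$
*and call $p\to p+\alpha X'$ an approximate step if $0<\alpha\le\alpha_0$, $p\in\mathcal C$, $p+X'\in\mathcal C$ and $|X'-X(p)|\le\eta$.*

*(i) If $p\in\mathcal N$ and $|X(p)|\le\eta$, then $\nabla\Psi(p)=0$ and $\int_E\rho_\varphi(p)\ge2\rho_0$.*

*(ii) Let $J$ be a finite set, and let $p_B^k:[0,1]^J\to\mathcal C$, $B\in J$, $0\le k\le L$, be continuous maps. Suppose that $p_B^0(\omega)=\pi(\omega_B)$ and that each $p_B^k(\omega)\to p_B^{k+1}(\omega)$ is an approximate step. Then, for some $\omega$, all the $p_B^k(\omega)$ belong to $\mathcal N$.*

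*Proof.* Let $\Xi$ consist of $c_1$, $c_2$ and the critical points of $\varphi$. Each $\xi\in\Xi$ is a strict local minimum on $U$, a strict local maximum on $U$, or an interior *inflection*, on both sides of which $\varphi'$ has the same sign $\varsigma_\xi$. Choose $\delta>0$ with $3\delta$ less than the distance between any two points of $\Xi$. The sets $O_\xi=\{p\in\mathcal C:\|p-\xi\|_\infty\le\delta\}$ are disjoint. No $p\in O_\xi\setminus\{\xi\}$ is stationary. Indeed, in the three cases respectively, the profile
$$p'=\xi,\qquad p'=2p-\xi,\qquad p'=p-\varsigma_\xi\delta$$
belongs to $\mathcal C$ and gives $\int_E\varphi'(p)(p-p')>0$.

We first remove the inflections. For each of them take a smooth function $\chi_\xi$ on $\mathbb P$, equal to $1$ near $\xi$ and vanishing for $\|p-\xi\|_\infty\ge\delta/2$. Set
$$\Psi(p)=\delta'\sum_{\xi\text{ inflection}}\varsigma_\xi\,\chi_\xi(p)\int_E(p-\xi).$$
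On $O_\xi$, the derivative of $\Phi$ in the constant direction $\varsigma_\xi$ is $\int_E|\varphi'(p)|$, which is positive except at $\xi$. Near $\xi$, the derivative of $\Psi$ in this direction is $\delta'$. For small $\delta'>0$, the derivative of $\Phi+\Psi$ is therefore positive throughout $O_\xi$, and $X\ne0$ there. Consequently a zero of $X$ is either a local extremum $\xi\in\Xi$, or lies outside all the sets $O_\xi$. In the latter case it is stationary for $\varphi$. It is also nonconstant, because stationary constants belong to $\Xi$, and so it is spurious.

Since $\varphi$ is not quasiconvex, it has two distinct local minima $\xi_0,\xi_1$. Let $\pi$ join $\xi_0$ to a nonconstant profile, and this profile to $\xi_1$, by two segments. This path contains no other constants. For each local extremum $\xi$, set
$$K_\xi=\{p\in O_\xi:\ |\Phi(p)-\varphi(\xi)|<\kappa\}.$$
The constant $\xi$ is the unique minimizer, or maximizer, of $\Phi$ on $O_\xi$. We can thus fix $\kappa>0$ so small that $\|p-\xi\|_\infty<\delta/2$ on $K_\xi$, and that $\pi$ avoids the sets $K_\xi$ of the maxima. The $K_\xi$ are open in $\mathcal C$. Let $\mathcal N=\mathcal C\setminus\bigcup K_\xi$. Every zero of $X$ in $\mathcal N$ is spurious and lies outside the support of $\Psi$. Lemma 3.1 and compactness now give (i), for some $\rho_0$ and all small $\eta$.

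For a local extremum $\xi$, on the compact set $\{p\in O_\xi:|\Phi(p)-\varphi(\xi)|\ge\kappa/2\}$ we have $\langle\nabla\Phi,X\rangle\le-|X|^2$, and $|X|$ is bounded away from zero. For small $\eta$ and $\alpha_0$, an approximate step from any of these sets therefore decreases $\Phi$. We may also suppose that every approximate step changes $\Phi$ by less than $\kappa/2$, and has length less than $\delta/2$ in the maximum norm. This has two consequences.

- A step cannot leave $K_\xi$ if $\xi$ is a minimum. It ends in $O_\xi$, and it either starts below the level $\varphi(\xi)+\kappa/2$ or decreases $\Phi$.
- A step cannot enter $K_\xi$ if $\xi$ is a maximum. It would start in $O_\xi$ at a level at most $\varphi(\xi)-\kappa$, and would then decrease $\Phi$.

Finally, let $\chi$ be continuous on $\mathcal C$, equal to $-1$ on $K_{\xi_0}$ and to $1$ on the sets $K_\xi$ of the other minima. Then $\chi(p_B^L(\omega))$ equals $-1$ on the face $\omega_B=0$, and $1$ on the face $\omega_B=1$. By the Poincaré-Miranda theorem [11], these continuous functions, $B\in J$, have a common zero $\omega$. For this $\omega$, none of the sequences $(p_B^k(\omega))_k$ has visited the set $K_\xi$ of a minimum, and none can visit that of a maximum. □

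**Theorem 3.1.** *Let $\varphi\in C^1(U)$ have finitely many critical points. For every $d\ge1$ and $\ell\ge1$, spurious profiles exist if and only if $\varphi$ is not quasiconvex.*

*Proof.* Necessity is Lemma 3.1(ii). For sufficiency, apply Lemma 3.2 with a single index and exact steps of size $\alpha=\tau/L$, where $\tau>0$ is fixed. Each step decreases $\Phi+\Psi$ by at least $\alpha|X|^2-o(\alpha)$, uniformly on $\mathcal C$. Summing along a sequence that stays in $\mathcal N$ and letting $L\to\infty$, we get $\tau\min_{\mathcal N}|X|^2\le c$. Since $\tau$ is arbitrary, $X$ has a zero in $\mathcal N$, and this zero is spurious. □

A nonempty compact set $K\subset\mathcal C$ is a *trap* for $\varphi$ if $\varphi$ is nonconstant on the range of every $p\in K$, and $\Phi>\min_K\Phi$ on the boundary $\partial K$ of $K$ relative to $\mathcal C$. For instance, a small closed neighborhood of a spurious strict local minimizer of $\Phi$ is a trap.

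**Lemma 3.3.** *If $d=\ell=1$ and $\arg\min\varphi$ is disconnected, then $\varphi$ has a trap.*

*Proof.* Identify a profile with its end values $(u_0,u_1)$. For $u_0<u_1$, the number $\Phi$ is the mean of $\varphi$ over $[u_0,u_1]$, and
$$\partial_0\Phi=\frac{\Phi-\varphi(u_0)}{u_1-u_0},\qquad \partial_1\Phi=\frac{\varphi(u_1)-\Phi}{u_1-u_0}.$$
Take global minimizers $\xi_0<\xi_1$ between which $\varphi$ is not constant. Then $\Phi>\min\varphi$ on $[c_1,\xi_0]\times[\xi_1,c_2]$. For $\xi_0'>\xi_0$ and $\xi_1'<\xi_1$ close to these points, we have $\Phi>\max(\varphi(\xi_0'),\varphi(\xi_1'))$ on $K=[c_1,\xi_0']\times[\xi_1',c_2]$. So $\varphi$ is nonconstant on the range of each $p\in K$. Moreover, $\partial_0\Phi>0$ on the side $u_0=\xi_0'$ and $\partial_1\Phi<0$ on the side $u_1=\xi_1'$. Hence the minimum over $K$ is not attained on $\partial K$. □

## 4. Behavior in the limit

All statements below also apply to subsequences. The first lemma is a variant of [3, Lemmas 4.2 and 4.3] that needs no condition $\Delta t\le ch^2$.

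**Lemma 4.1.** (Consistency) *Let $w^n\in W_a^n$ converge to $r$ in $R$, and write $\theta^n=\theta^n_{w^n}$. Then $\bar y^n\to y_r$ and $\bar z^n\to z_r$ in $L^\infty(I,L^2(\Omega))$. Let $\psi(\theta,u)$ be continuous, up to finitely many jumps in $t$, with $|\psi|\le c(1+y^2+z^2)$. If $v^n\in W$ and $v^n-w^n\to0$ uniformly, then*
$$\psi(\theta^n,\bar w^n)-\psi(\theta_r,v^n)\to0\ \text{ in }L^1(Q).\tag{4.1}$$
*In particular $\int_Q\psi(\theta^n,\bar w^n)\to\int_Q\psi(\theta_r,r)$ and $G^n(w^n)\to G(r)$.*

*Proof.* Testing the state scheme with $\bar y_j$ and using the discrete Gronwall inequality gives $\|y_j\|\le c$. Testing it with $y_j-y_{j-1}$ then gives
$$\max_j\|y_j\|_1^2+\frac1{\Delta t}\sum_j\|y_j-y_{j-1}\|^2\le c.\tag{4.2}$$
The piecewise linear interpolants $y^n_\wedge$ in time are thus bounded in $L^\infty(I,V)\cap H^1(I,L^2(\Omega))$. A subsequence converges to some $y$ in $C(\bar I,L^2(\Omega))$. By (4.2), $\bar y^n$ converges to $y$ in $L^\infty(I,L^2(\Omega))$, and weakly in $L^2(I,V)$. By Vitali's theorem, $f(x,\bar t,\bar y^n,\bar w^n)-f(q,y,w^n)\to0$ in $L^2(Q)$. By convergence in $R$, $f(q,y,w^n)\to f(q,y,r)$ weakly. Passing to the limit in the scheme gives $y=y_r$, so the whole sequence converges. The same argument, backward in time, applies to the adjoint. Vitali's theorem gives (4.1), and the last assertions follow with $v^n=w^n$. □

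**Theorem 4.1.** *Let $w^n\in W_a^n$ converge to $r$ in $R$, with $\Gamma^n(w^n)\to0$. Then there is a Young measure $\nu$ on $\mathcal C$ such that, for a.e. $q$,*
$$r(q)=\int_{\mathcal C}M_p\ \nu(q)(dp),\tag{4.3}$$
*and $\nu(q)$ is carried by the stationary profiles of $H_q$. The control $r$ is weakly extremal if and only if, for a.e. $q$, the spurious profiles have $\nu(q)$-measure zero. This is the case if $H_q$ is quasiconvex for a.e. $q$.*

*Proof.* Let $\mathbf p^n:Q\to\mathcal C$ equal the profile $p_B$ of $w^n$ on each double block $B$. A subsequence generates a Young measure $\nu$ on $\mathcal C$. For $\psi\in C(\bar Q\times U)$, uniform continuity gives
$$\int_Q\psi(q,w^n)\,dq=\int_Q\int_U\psi(q,u)\,M_{\mathbf p^n(q)}(du)\,dq+o(1),$$
and (4.3) follows.

Let $H_B$ be the mean of $H_q$ over $B$, and let $B(q)$ be the double block containing $q$. Then $H_{B(q)}\to H_q$ in $L^1(Q,C^1(U))$. By (4.1),
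$$H_u(\theta^n,\bar w^n)-H'_{B(q)}(\hat w^n)\to0\ \text{ in }L^1(Q).\tag{4.4}$$
Choose the comparison control that is constant in time on each $B$, with a profile attaining the maximum in $\sigma_{H_B}(p_B)$. Since $\sigma_\varphi(p)$ is Lipschitz in $\varphi\in C^1(U)$, uniformly in $p$, we obtain
$$\Gamma^n(w^n)\ge\sum_B|B|\,\sigma_{H_B}(p_B)-o(1)=\int_Q\sigma_{H_q}(\mathbf p^n(q))\,dq-o(1).$$
Hence $\int_Q\int_{\mathcal C}\sigma_{H_q}\,d\nu(q)\,dq=0$. The remaining assertions follow from (4.3) and Lemma 3.1. □

**Remark.** Suppose that the constraint $|\nabla_xw|\le c_x^n$ is added to (3.1), with $c_x^nh^n\to0$. Then $\nu(q)$ is carried by constants, and constants remain available as comparison profiles. The same proof gives $\mathcal D(r)=0$. This recovers the conclusion of [3, Theorem 4.2(ii)], in our setting, when the optional bound is imposed. Example (b) shows that the condition $c_x^nh^n\to0$ is sharp.

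To show that spurious profiles occur in the coupled problem, we need a uniform estimate. It uses the familiar damping obtained by averaging the trapezoidal rule (compare [10]).

**Lemma 4.2.** *Assume (R). If $w^n,v^n\in W_a^n$ converge in $R$ to controls with the same state and the same adjoint, then $\|\theta^n_{w^n}-\theta^n_{v^n}\|_\infty\to0$.*

*Proof.* Define $A^n$ on $V^n$ by $(A^nv,v')=a(v,v')$. We first recall the inequality
$$\|v\|_\infty\le c\|v\|^{1-d/4}\|A^nv\|^{d/4},\qquad v\in V^n.\tag{4.5}$$
Indeed, $v$ is the Ritz projection of the solution $u\in H^2\cap V$ of $Au=A^nv$. The standard regularity, error and inverse estimates (see [12]) give
$$\|u\|_{H^2}+h^{-2}\|u-v\|+h^{d/2-2}\|u-v\|_\infty\le c\|A^nv\|\le ch^{-2}\|v\|.$$
Thus $\|u\|\le c\|v\|$, and (4.5) follows from Agmon's inequality $\|u\|_\infty\le c\|u\|^{1-d/4}\|u\|_{H^2}^{d/4}$.

The difference $e_j$ of the two discrete states satisfies $e_0=0$ and $(e_j-e_{j-1})/\Delta t+A^n\bar e_j=F_j$, with $\|F_j\|\le c$. With $\varrho(s)=(2-s)/(2+s)$, we therefore have
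$$\bar e_j=\Delta t\sum_{m=0}^{j-1}k_m(\Delta tA^n)F_{j-m},\qquad k_0(s)=\frac1{2+s},\qquad k_m(s)=\frac{\varrho^{m-1}}{(1+s/2)^2}\quad(m\ge1).$$
For $s\ge0$ we have $|k_m|\le1$ and $s|k_m|\le2/(m+1)$. The latter is clear for $m=0$, and for $m\ge1$ it follows from $s|k_m|=\frac12(1-\varrho^2)|\varrho|^{m-1}\le1/m$.

Split $\bar e_j$ into its spectral parts for the eigenvalues of $A^n$ up to $\Lambda$ and above $\Lambda$. Apply (4.5) to the first part, and to each term of the sum for the second. This gives
$$\|\bar e_j\|_\infty\le c\Lambda^{d/4}\|\bar e_j\|+c\int_0^T\min\Big(1,\frac2{\Lambda t}\Big)^{1-d/4}t^{-d/4}\,dt.$$
By Lemma 4.1, $\max_j\|\bar e_j\|\to0$. The integral tends to zero as $\Lambda\to\infty$. The adjoints are treated in the same way, since their right-hand sides are also bounded in $L^\infty(I,L^2(\Omega))$. □

**Theorem 4.2.** *Assume (R), and suppose that all optimal relaxed controls have the same state $y^*$ and adjoint $z^*$. Put $\theta^*(q)=(q,y^*(q),z^*(q))$ and $H_q^*=H(\theta^*(q),\cdot)$. Let $\varepsilon>0$.*

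*(i) Suppose that, for $q$ in a non-null set, $H_q^*$ has finitely many critical points and is not quasiconvex. Then there are extremal controls $w^n\in W_a^n$, for all large $n$, such that every relaxed accumulation point $r$ of $(w^n)$ satisfies $G(r)\le G^*+\varepsilon$ and is not weakly extremal.*

*(ii) Suppose instead that $H_q^*$ has a trap for $q$ in a non-null set. Then the same conclusion holds, with $w^n$ a local minimizer of $G^n$ on $W_a^n$.*

*Proof.* *Choice of the blocks.* For a.e. $q_0$, the time coordinate of $q_0$ is not a jump time, and every neighborhood of $\theta_0=\theta^*(q_0)$ has a preimage of positive measure under $\theta^*$. Fix such a $q_0$ in the given set, and let $\varphi=H(\theta_0,\cdot)$. In case (i), take the objects of Lemma 3.2. In case (ii), take a trap $K$, and $\rho_0>0$ with $\int_E\rho_\varphi(p)\ge2\rho_0$ on $K$. Note that $H(\theta,\cdot)\to\varphi$ in $C^1(U)$ as $\theta\to\theta_0$. We fix a small $\delta_0>0$. The smallness required below depends only on $H$ and on the objects just chosen.

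By [3, Proposition 4.1(b)], every relaxed control is a limit of controls that are constant on the double blocks. Let $\tilde w^n$ be such controls, converging to an optimal relaxed control. Call a double block *good* if $|\theta^n_{\tilde w^n}-\theta_0|\le\delta_0/2$ throughout it. On each half of a double block, $\theta^n_{\tilde w^n}$ is affine in $x$ and constant in $t$. So the supremum of $|\theta^n_{\tilde w^n}-\theta_0|^2$ on the block is at most a dimensional constant times its mean. These means converge in $L^1(Q)$ to $|\theta^*-\theta_0|^2$. Hence the good blocks have total measure at least some $m_0>0$ for all large $n$.

There is $\varepsilon_1>0$ such that, for large $n$,
$$w\in W_a^n,\ \ G^n(w)\le G^*+\varepsilon_1\quad\Longrightarrow\quad|\theta_w^n-\theta_0|\le\delta_0\ \text{ on all good blocks}.\tag{4.6}$$
Otherwise there would be counterexamples with $n\to\infty$ and $\varepsilon_1\to0$. A subsequence of them would converge to an optimal relaxed control, contrary to Lemma 4.2. We may suppose that $\varepsilon\le\varepsilon_1$.

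Similarly, by Lemma 4.1, there is $m\in(0,m_0)$ such that, for large $n$,
$$G^n(w)\le G^*+\varepsilon/4\quad\text{if }w\in W_a^n\text{ equals }\tilde w^n\text{ outside a set of measure at most }m.\tag{4.7}$$
In case (i) we also require $m\|\Psi\|_\infty\le\varepsilon/4$. Let $J^n$ be a family of good blocks with total measure between $m/2$ and $m$.

It suffices to find extremals, respectively local minimizers, $w^n$ such that
$$G^n(w^n)\le G^*+\varepsilon,\qquad \int_E\rho_\varphi(p_B)\ge2\rho_0\quad\text{for }B\in J^n.\tag{4.8}$$
Indeed, let $\psi(\theta,u)=\rho_{H(\theta,\cdot)}(u)\ge0$. For small $\delta_0$ and large $n$, (4.6) and (4.8) show that the mean of $\psi(\theta^n_{w^n},\bar w^n)$ over each $B\in J^n$ is at least $\rho_0$. By Lemma 4.1, every accumulation point satisfies $\mathcal D(r)\ge\rho_0m/2$ and $G(r)\le G^*+\varepsilon$.

*Case (i).* Define
$$\tilde G^n(w)=G^n(w)+\sum_{B\in J^n}|B|\,\Psi(p_B),$$
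so that $|\tilde G^n-G^n|\le\varepsilon/4$. We take gradients and projections with respect to the norm
$$\|\bar w\|_Q^2=\sum_B|B|\big(|p_B|^2+\tfrac14|s_B|^2\big).$$
Let $X^n(w)=\operatorname{proj}_{W_a^n}(w-\nabla\tilde G^n(w))-w$. This map is continuous, and the projection acts separately on each block.

Suppose that $G^n(w)\le G^*+\varepsilon$ and $B\in J^n$. By (4.6), the component of $\nabla\tilde G^n(w)$ on $B$ is arbitrarily close to $(\nabla(\Phi+\Psi)(p_B),0)$ when $\delta_0$ and $\Delta t$ are small. The convex set of pairs $(p,s)$ allowed by (3.1) contains $\mathcal C\times\{0\}$ and lies within $O(\Delta t)$ of it. The corresponding projections therefore converge uniformly on bounded sets as $\Delta t\to0$. Thus, for small $\delta_0$ and large $n$, the $p$-component $X_B^n(w)$ of $X^n(w)$ satisfies
$$|X_B^n(w)-X(p_B)|\le\eta.\tag{4.9}$$

Fix such an $n$, and a number $\tau>0$. For $\omega\in[0,1]^{J^n}$, let $w_0(\omega)$ be given by the pair $(\pi(\omega_B),0)$ on each $B\in J^n$, and by $\tilde w^n$ elsewhere. With $\alpha=\tau/L\le\alpha_0$, set
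$$w_{k+1}=w_k+\alpha X^n(w_k),\qquad 0\le k<L.$$
Since $\tilde G^n$ is $C^1$ on a compact convex set, we have, uniformly in $w_k$,
$$\tilde G^n(w_{k+1})\le\tilde G^n(w_k)-\alpha\|\overline{X^n(w_k)}\|_Q^2+o(\alpha).\tag{4.10}$$
Take $L$ so large that the $L$ remainders add up to at most $\varepsilon/4$. Then (4.7) and (4.10) give $G^n(w_k)\le G^*+\varepsilon$ for all $k$ and $\omega$. By (4.9), the profiles of $w_k$ on the blocks of $J^n$ move by approximate steps, and they depend continuously on $\omega$. Lemma 3.2(ii) provides an $\omega$ for which every $w_k$ lies in the compact set
$$\mathcal K^n=\{w\in W_a^n:\ G^n(w)\le G^*+\varepsilon,\ \ p_B\in\mathcal N\text{ for all }B\in J^n\}.$$
Summing (4.10), we get $\tau\min_{w\in\mathcal K^n}\|\overline{X^n(w)}\|_Q^2\le c$, with $c$ independent of $\tau$. Hence $X^n(w^n)=0$ for some $w^n\in\mathcal K^n$.

By (4.9), the profiles of $w^n$ on $J^n$ satisfy $|X(p_B)|\le\eta$. Lemma 3.2(i) now gives (4.8), and also $\nabla\Psi(p_B)=0$. So $G^n$ and $\tilde G^n$ have the same gradient at $w^n$, and $w^n$ is extremal.

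*Case (ii).* Let $p^*$ minimize $\Phi$ on $K$, and choose $\kappa>0$ with $\Phi\ge\Phi(p^*)+\kappa$ on $\partial K$. Let $w^n$ minimize $G^n$ among the $w\in W_a^n$ with $p_B\in K$ for all $B\in J^n$. By (4.7), $G^n(w^n)\le G^*+\varepsilon/4$, and (4.8) holds.

Suppose that $p_B\in\partial K$ for some $B\in J^n$. Let $v$ be obtained from $w^n$ by putting $(p^*,0)$ on this block. By Lemma 4.1 and compactness of $R$, changing a control on one block changes $G^n$ by $o(1)$, uniformly. So for large $n$, (4.6) applies along the whole segment from $w^n$ to $v$. Integrating $DG^n$ along this segment, we obtain, for small $\delta_0$ and large $n$,
$$G^n(v)-G^n(w^n)\le|B|\big(\Phi(p^*)-\Phi(p_B)+\kappa/2\big)<0.$$
This contradicts the choice of $w^n$. Thus all the $p_B$, $B\in J^n$, are interior to $K$ relative to $\mathcal C$, and $w^n$ is a local minimizer on $W_a^n$. □

**Corollary 4.1.** *Assume (R). Suppose that the optimal relaxed state and adjoint are unique, and that the classical problem has no solution. If $f$ and $g$ are real analytic in $u$ on a neighborhood of $U$, the conclusion of Theorem 4.2(i) holds for every $\ell\ge1$. If $d=\ell=1$, the conclusion of Theorem 4.2(ii) holds, without analyticity.*

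*Proof.* By Lemma 2.1, $\arg\min H_q^*$ is disconnected on a non-null set. There $H_q^*$ is neither constant nor quasiconvex. If it is analytic, it has finitely many critical points in $U$. If $d=\ell=1$, it has a trap by Lemma 3.3. □

## 5. The progressively refining gradient method

In this section $\ell=1$ and (R) holds. We make three further assumptions, where $\mu\ge2$ is an integer.

**(A1)** The triangulations are nested, and $\Delta t^n/\Delta t^{n+1}$ is an integer not less than $2$. For every element $E_i^n$ and any two of its vertices $x',x''$, the simplices
$$\mu^{-1}\big(E_i^n+jx'+(\mu-1-j)x''\big),\qquad 0\le j<\mu,$$
are elements of the next triangulation.

**(A2)** Between the jump times, $f$ and $g$ are Lipschitz in $t$, with constants $c(1+|y|)$ and $c(1+y^2)$ respectively.

**(A3)** For every $\theta$, the function $H(\theta,\cdot)$ is constant or has fewer than $\mu$ local maximum points in $(c_1,c_2)$.

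The spatial condition in (A1) holds for the usual uniform subdivision of each simplex into $\mu^d$ parts [7]. It implies $h^n\le c\mu^{-n}$, by quasi-uniformity. By nestedness, $W_a^n\subset W_a^{n+1}$. Assumption (A3) holds if $f$ and $g$ are polynomials in $u$ of degree less than $2\mu$. With $\mu=2$, it also holds if $f$ is affine in $u$ and $g$ is a quartic double well in $u$.

Let $\gamma\ge0$, $b,\vartheta\in(0,1)$, and let $\beta^n>0$ tend to zero. The following is Version B of the algorithm of [3], without state constraints.

**Algorithm**

*Step 1.* Choose an initial level $n$ and $w\in W_a^n$.

*Step 2.* Find $v\in W_a^n$ attaining
$$e^n(w)=\min_{v\in W_a^n}\Big[DG^n(w,v-w)+\frac\gamma2\|\bar v-\bar w\|_Q^2\Big].$$

*Step 3.* If $|e^n(w)|\le\beta^n$, record $w^n=w$, increase $n$ by one, and return to Step 2.

*Step 4.* Choose $\zeta\in(0,1]$. Let $\alpha$ be the largest number $\vartheta^s\zeta\le1$, $s\in\mathbb Z$, such that
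$$G^n(w+\alpha(v-w))-G^n(w)\le\alpha b\,e^n(w).$$
Replace $w$ by $w+\alpha(v-w)$ and return to Step 2.

At a fixed level, $DG^n$ is uniformly continuous. While $|e^n|>\beta^n$, the steps are therefore bounded below, and each decreases $G^n$ by a fixed amount. So every level ends, and all the $w^n$ are defined.

**Lemma 5.1.** *Under (R) and (A2), $|G^n(w)-G(w)|\le c\big(h^n+(\Delta t^n)^{1/2}\big)$ for all $w\in W_a^n$.*

*Proof.* We use the solution operator technique of [12]. Let $S=A^{-1}$, and let $S^n:L^2(\Omega)\to V^n$ be its Galerkin approximation. The operator $S^n$ is selfadjoint and nonnegative, and $\|S-S^n\|\le ch^2$ on $L^2(\Omega)$. Let $y=y_w$, and denote by $F$ and $F^n$ the right-hand sides of the continuous and discrete state equations. Then $y=S(F-y_t)$ and $\bar y=S^n(F^n-\partial_ty_\wedge)$. Thus $e=y_\wedge-y$ satisfies
$$S^ne_t+e=S^n(F^n-F)+(S^n-S)(F-y_t)+(y_\wedge-\bar y).$$
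Here $\|F-y_t\|_Q\le c$, because $y^0\in V$. Also $\|y_\wedge-\bar y\|_Q\le c\Delta t$ by (4.2), and $\|e(0)\|\le ch$ by duality. Furthermore,
$$\|F^n(t)-F(t)\|\le c\|e(t)\|+\lambda(t),\qquad \|\lambda\|_{L^2(I)}\le c\Delta t^{1/2},$$
since only a bounded number of time steps meet a jump time.

Test the equation with $e$, and use $|(S^n\phi,e)|\le c\|\phi\|(S^ne,e)^{1/2}$. Young's and Gronwall's inequalities give $\|e\|_Q\le c(h+\Delta t^{1/2})$. The same bound then holds for $\|\bar y-y\|_Q$, and the assumptions on $g$ give the result. □

**Theorem 5.1.** *Let $\ell=1$, and assume (R) and (A1)-(A3). Then every relaxed accumulation point of the sequence $(w^n)$ generated by the Algorithm is weakly extremal, although no bound is imposed on $\nabla_xw^n$.*

*Proof.* Let $\Delta_n=G^{n+1}(w^n)-G^{n+1}(w^{n+1})\ge0$ be the decrease achieved at level $n+1$. By Lemma 5.1 and (A1), the series $\sum|G^{n+1}(w^n)-G^n(w^n)|$ converges. The costs are bounded, so telescoping gives $\sum\Delta_n<\infty$. Consider now a subsequence with $w^n\to r$ in $R$.

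We first show that $w^n$ is almost extremal on the *next* mesh, that is, $e^{n+1}(w^n)\to0$. Suppose that $e^{n+1}(w^n)\le-\delta<0$ along a further subsequence. For large $n$, level $n+1$ then begins with a step $\alpha_n$ toward some $v^n$, and $\Delta_n\ge\alpha_nb\delta$. Hence $\alpha_n\to0$, and the step $\alpha_n/\vartheta$ was rejected. By the mean value theorem, for some $\alpha_n'\to0$,
$$DG^{n+1}\big(w^n+\alpha_n'(v^n-w^n),v^n-w^n\big)>b\,e^{n+1}(w^n),$$
whereas $DG^{n+1}(w^n,v^n-w^n)\le e^{n+1}(w^n)$. The two derivatives thus differ by at least $(1-b)\delta$. But their difference tends to zero by (4.1), a contradiction.

Since $e^{n+1}(w)\le-\alpha\Gamma^{n+1}(w)+c\alpha^2$ for every $\alpha\in[0,1]$, it follows that
$$\Gamma^{n+1}(w^n)\to0.\tag{5.1}$$

Define $\mathbf p^n$, $\hat w^n$, $H_B$ and $\nu$ on the double blocks of level $n$, as in the proof of Theorem 4.1, so that (4.3) holds. For $p\in\mathcal C$ put
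$$p^{(j)}=\mu^{-1}\big(p+j\max p+(\mu-1-j)\min p\big),\qquad 0\le j<\mu.$$
These are the profiles of the restrictions of $p$ to the subelements in (A1), when $x'$ and $x''$ are distinct vertices where $p$ is largest and smallest. The numbering of the vertices does not affect $\sigma_\varphi$. If $p$ is nonconstant, the ranges of the $p^{(j)}$ divide $p(E)$ into $\mu$ equal intervals.

By (4.1), relation (4.4) remains true when its first term is computed at level $n+1$. In each block $B$ of level $n$, choose a comparison control that attains the maximum in $\sigma_{H_B}(p_B^{(j)})$ on the $j$-th of these subelements, and equals $\hat w^n$ elsewhere. This control belongs to $W_a^{n+1}$, and gives
$$\Gamma^{n+1}(w^n)\ge\mu^{-d}\int_Q\sum_{j=0}^{\mu-1}\sigma_{H_q}\big(\mathbf p^n(q)^{(j)}\big)\,dq-o(1).$$
By (5.1), for a.e. $q$, the measure $\nu(q)$ is carried by profiles $p$ for which every $p^{(j)}$ is stationary for $H_q$.

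If $H_q$ is constant, then $\rho_{H_q}=0$. Suppose that $H_q$ is not constant, and that such a $p$ is nonconstant. By (A3), the range of some $p^{(j)}$ has no local maximum of $H_q$ in its interior. Then $H_q$ is quasiconvex on this range, and so it is constant there by Lemma 3.1(ii). But then every interior point of the range is a local maximum, a contradiction. Therefore $p$ is a stationary constant, and $\rho_{H_q}(p)=0$. By (4.3), $\mathcal D(r)=0$. □

## 6. Examples

The following examples are exact. We take $\ell=1$, $U=[-1,1]$, and the state equation $y_t-\Delta y=w$ with $y^0=0$. In (a) and (b), $\Omega=I=(0,1)$ and the spatial meshes are uniform. A sawtooth function, which rises linearly from $-u_1$ to $u_1$ on every element and is independent of $t$, is orthogonal to each hat function of $V^n$. Its discrete state is therefore zero.

**a)** *A counterexample with active control constraints.* Let $g=\frac12y^2-u^2$. The concave term is the one used in [3, Example (d)]. The optimal relaxed control is $\frac12(\delta_{-1}+\delta_1)$, and $G^*=-1$. Let $w^n$ be the sawtooth with $u_1=1$. Its discrete state and adjoint vanish. If $v\in W_a^n$ has profiles with end values $(v_{B0},v_{B1})$, then
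$$DG^n(w^n,v-w^n)=\frac13\sum_B|B|\big[(v_{B0}+1)+(1-v_{B1})\big].$$
By (3.1), each bracket also bounds $\|s_B\|_\infty$ for $v$. So the right-hand side is at least a positive multiple of $\|v-w^n\|_\infty$, for fixed $n$, and $w^n$ is a strict local minimizer.

The sequence $(w^n)$ converges in $R$ to the uniform distribution $r$ on $[-1,1]$. We have $y_r=z_r=0$ and $\rho_{H_q}(u)=2|u|-2u^2$. Thus $G(r)=-1/3$ and $\mathcal D(r)=1/3$. The time steps are arbitrary, so we may take $\Delta t^n\le(h^n)^2$. This contradicts [3, Theorem 4.2(ii)] when the optional bound is omitted.

**b)** *Inactive constraints, and sharpness of the gradient bound.* Let $g=\frac12y^2+(u^2-u_*^2)^2$, with $0<u_*^2<3/5$. For $\varphi(u)=(u^2-u_*^2)^2$ and the profile with end values $m\mp k$,
$$\Phi=m^4+2m^2k^2+\tfrac15k^4-2u_*^2m^2-\tfrac23u_*^2k^2+u_*^4.$$
The point $m=0$, $k=\sqrt{5/3}\,u_*$ is critical, and the Hessian there is $\frac83u_*^2$ times the identity. The state term of $G^n$ is nonnegative and vanishes at the corresponding sawtooth, which is therefore a strict local minimizer. Its limit is the uniform distribution on $[-k,k]$, which is not weakly extremal.

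The slope of this sawtooth is $2k/h^n$, and $k$ can be made as small as we please by the choice of $u_*$. Hence a bound $|\nabla_xw|\le c_x^n$ on these meshes ensures weakly extremal limits for all problems if and only if $c_x^nh^n\to0$.

**c)** *Sharpness of Theorem 4.1, and the role of the dimension.* Let $d$ be arbitrary and $g=\varphi(u)$. The adjoint vanishes, and any choice of stationary profiles $p_B$, with $s_B=0$, is extremal. Apply [3, Proposition 4.1(b)] with the compact set of stationary profiles as control set. It shows that every mixture (4.3) of stationary profiles is a limit of discrete extremals. The description in Theorem 4.1 is thus exact for these problems.

For $\varphi(u)=-u^2$, in terms of the vertex values,
$$\Phi=-\frac{\sum u_i^2+(\sum u_i)^2}{(d+1)(d+2)},\qquad \frac{\partial\Phi}{\partial u_j}=-\frac{2(u_j+\sum u_i)}{(d+1)(d+2)}.$$
If $d$ is odd, the profile with half of its vertex values equal to $-1$, and half equal to $1$, is a strict local minimizer. Its distribution has density proportional to $(1-u^2)^{(d-1)/2}$. In particular, Theorem 4.2(ii) applies to the cost of Example (a) on every convex polyhedron in $\mathbb R^3$.

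If $d$ is even, $\Phi$ has no nonconstant local minimizer. By strict concavity, such a minimizer would have all $u_i=\pm1$, and by symmetry we may suppose that $\sum u_i\ge1$. Increasing a value $u_j=-1$ then decreases $\Phi$. Nevertheless, the saddle point $(-1,\dots,-1,0,1,\dots,1)$, with equally many values $-1$ and $1$, is spurious. This is the situation for which the topological argument of Theorem 4.2(i) is needed.
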